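# Minimax Regret of Lazy Parallel Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel clustering of bandits serves $n$ users from $m$ unknown clusters by computing one recommendation per coalition of users. The CLUB-HG algorithm of Cheng, Pan and Maghsudi rebuilds the coalitions in every round through best-response moves, and its authors suggest doing so less often. We determine how lazy any such algorithm can be.

Assume i.i.d. items and Gaussian noise. Fix $m$, the dimension, the size and diversity of the item sets, and budgets of $B$ regroupings and $\mu n$ moves. Cap the number of coalitions between $m$ and a small constant fraction of $n$. For a known horizon $T$ and a known small separation $\gamma$, the minimax regret is, up to logarithms,
$$n\min\left\{T^{1/(2-2^{-h})},\ \gamma^{-1/(1-2^{-h})}\right\}+\sqrt{nT},$$
where $h\in\{0,1,\dots,\infty\}$ is an explicit step function of the budgets. In particular, regret $\tilde O(n\sqrt T)$ is attainable for all separations exactly when $B\ge m-1$ and $\mu$ reaches a threshold that equals $\frac12\log_2m$ for powers of two. An algorithm that never merges coalitions attains all these rates.

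## 1. Introduction

Linear contextual bandits are a standard model of adaptive recommendation. When many users wait at once, a separate recommendation for each is expensive. Cheng et al. (2023) therefore propose CLUB-HG, which partitions the users into coalitions and computes one action per coalition. They state a regret bound of $\tilde O(n/(\lambda\gamma^2)+d\sqrt{mnT})$ for long horizons and $\tilde O(nd\sqrt T)$ for short ones. Here $d$ is the dimension and $\lambda$ measures the diversity of the items.

This design shifts the work to maintaining the coalitions. After every round, users change coalitions one at a time until a hedonic game reaches a Nash equilibrium. In their Appendix F, Cheng et al. observe experimentally that playing the game only every few rounds costs little. This raises two questions: how often must the users be regrouped, and how many individual moves are needed?

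We answer both for all algorithms that share actions within a limited number of coalitions. Our main contributions, for fixed $m$, $d$, $\lambda$ and item-set size, are as follows.

- We prove regret lower bounds under budgets on regroupings and on moves. They hold even if the learner knows the cluster vectors, changes its actions in every round, and decides adaptively when to regroup.
- We locate the transitions exactly. For instance, when $m=r^h$ for an integer $r\ge2$, a regret exponent of at most $1/(2-2^{-h})$ becomes attainable at $h(1-1/r)$ moves per user on average.
- We give a polynomial-time algorithm that matches the lower bounds in $n$, $T$ and $\gamma$ up to logarithms.

### 1.1. Related Work

Gentile et al. (2014) introduce CLUB, whose clusters are the connected components of a shrinking graph. Li et al. (2019) add merges, and Li et al. (2025) weaken the assumptions on the items. Ghosh et al. (2021) cluster parallel agents after an individual learning phase. For finitely many arms, Lee et al. (2023) obtain gap-free regret by refining a partition without ever cutting a true cluster, and Lu & Zhang (2026) obtain the optimal regret without a partition. Our split step follows Gentile et al. and Lee et al. These works allow individual actions. Song et al. (2018) instead study regret against the number of broadcasts per round. To our knowledge, no earlier work gives lower bounds on the regroupings or moves needed in clustering of bandits.

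The exponents $1/(2-2^{-h})$ and our epoch lengths come from batched bandits (Perchet et al., 2016; Gao et al., 2019). There, $\Theta(\log\log T)$ batches are necessary and sufficient for the square-root rate. Simchi-Levi & Xu (2019) find a related staircase under a budget on action switches. These lower bounds do not apply to our problem, in which actions are unrestricted in time and $m-1$ regroupings always suffice. Our algorithm borrows nested elimination from Ruan et al. (2021) and the rule of playing the most uncertain item from Zanette et al. (2021).

Moving all parts except the largest is the rule of Hopcroft (1971). The cost of changing a partition is also studied, without bandit feedback, in consistent clustering (Lattanzi & Vassilvitskii, 2017) and online repartitioning (Henzinger et al., 2019).

## 2. Notation and Preliminaries

We write $\|x\|_M=\sqrt{x^\top Mx}$. Each user $i\in\{1,\dots,n\}$ has an unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le1$. There are at most $m$ distinct vectors, and users with the same vector form a *cluster*. We use the assumptions of Cheng et al. (2023).

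**Assumption 1** (Well-separatedness). Distinct vectors are at distance at least $\gamma\in(0,1]$.

**Assumption 2** (Action regularity). An item set consists of $L$ independent copies of a random vector $X$ with $\|X\|\le1$ and $\mathbb E[XX^\top]\succeq\lambda I$.

In round $t$, the learner first gives each user a label. Users with the same label form a *coalition*, and $m_t$ denotes the number of coalitions. Each coalition receives a fresh item set, from which the learner selects one item for all its members. Let $D_{i,t}$ and $x_{i,t}$ be the set and the item of user $i$. The learner observes every payoff $y_{i,t}=\theta_i^\top x_{i,t}+\epsilon_{i,t}$, where the noises are independent standard Gaussians. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^n\Big(\max_{x\in D_{i,t}}\theta_i^\top x-\theta_i^\top x_{i,t}\Big).$$
The history $\mathcal F_t$ consists of the first $t$ rounds and the learner's random seed.

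The initial labels are free. A *move* is a change of one user's label between consecutive rounds, and a *regrouping* is a round with at least one move. Their totals are $N$ and $G$. In CLUB-HG, a best-response step makes at most one move, and a run of the game makes at most one regrouping.

**Definition 1** (Hierarchy). A hierarchy of depth $h$ is a rooted tree whose leaves all have depth $h$ and carry positive weights summing to one. A node may have a single child. Let $\pi(v)$ be the total weight of the leaves below $v$. The cost of level $\ell$ is
$$q_\ell=\sum_{v\text{ at depth }\ell-1}\Big(\pi(v)-\max_{w\text{ child of }v}\pi(w)\Big).$$
Let $\mu_h(m)$ be the supremum of the total cost $q_1+\dots+q_h$ over hierarchies with at most $m$ leaves.

Thus $0=\mu_0(m)\le\mu_1(m)\le\cdots$, and we denote the limit by $\mu_\infty(m)$. Finally, put
$$\alpha_h=\frac1{2-2^{-h}},\qquad\Psi_h(T,\gamma)=\min\left\{T^{\alpha_h},\ \gamma^{-1/(1-2^{-h})}\right\},$$
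with $\Psi_0=T$ and $\Psi_\infty=\min\{\sqrt T,1/\gamma\}$.

## 3. Online Clustering of Bandits via Lazy Splits

Our algorithm keeps for each user the profile
$$M_{i,t}=I+\sum_{s\le t}x_{i,s}x_{i,s}^\top,\qquad\omega_{i,t}=M_{i,t}^{-1}\sum_{s\le t}y_{i,s}x_{i,s}.$$
Coalitions only split, so all members of a coalition have the same matrix $M$. The member with the smallest index is its *leader*. Given a depth $h\in\{1,2,\dots,\infty\}$, set
$$\beta=1+\sqrt{d\log(1+T)+2\log(n^2T)},\qquad\rho=4m\beta,$$
$$t_*=\Big\lceil\frac{64\beta^2}{\lambda^L\gamma^2}\Big\rceil,\qquad P=\Psi_h(T,t_*^{-1/2}),\qquad s_b=\big\lceil P^{2-2^{-b}}\big\rceil.$$

For finite $h$, a coalition stores profiles $(\omega^{(b)},M^{(b)})$ and passes them on to its parts. They filter an item set $D$ as follows. With $w_b(x)=\|x\|_{(M^{(b)})^{-1}}$ and $A_0(D)=D$, let
$$A_b(D)=\Big\{x\in A_{b-1}(D):\ x^\top\omega^{(b)}+\rho w_b(x)\ge\max_{x'\in A_{b-1}(D)}\big(x'^\top\omega^{(b)}-\rho w_b(x')\big)\Big\}.$$

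**Algorithm 1** LAZY-SPLIT

1. Start with one coalition, and stop after round $T$.
2. If $h=\infty$, each coalition plays an item maximizing $x^\top\omega+\rho\|x\|_{M^{-1}}$ under its leader's current profile. Call SPLIT after every round.
3. If $h<\infty$, run epochs $b=0,\dots,h$ of lengths $s_b$. In epoch $b$, each coalition plays an item of $A_b(D)$ with the largest current $\|x\|_{M^{-1}}$. After epoch $b<h$, call SPLIT, and let each resulting coalition store its leader's profile as $(\omega^{(b+1)},M^{(b+1)})$.
4. In either case, once SPLIT has been called after a round $t\ge t_*$, freeze the coalitions. For all remaining rounds, a coalition of size $n_j$ runs a fresh LinUCB on its average payoff, with ridge parameter $1/n_j$.

**Algorithm 2** SPLIT

1. Within each coalition, link $i$ and $i'$ if $\|\omega_i-\omega_{i'}\|_M\le2\beta$.
2. If there are more than $m$ connected components in total, do nothing.
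3. Otherwise, a largest component of each coalition keeps its label, and every other component receives a new one.

### 3.1. Splitting as a Hedonic Game

SPLIT can be carried out by best responses in a game of the form used by Feldman et al. (2015) and Cheng et al. (2023). Charge a user $n$ for each member of her coalition outside her component, and $1$ for each member of her component outside her coalition. Let the users who are to be relabeled respond one at a time. Each joins the members of her component who have already left, or starts a new coalition if she is the first. All costs are zero at the end, so the outcome is a Nash equilibrium.

## 4. Performance Guarantees

### 4.1. Cost of a Hierarchy

We first compute the thresholds.

**Theorem 1.** *For $h\ge1$, the function $m\mapsto\mu_h(m)$ is the linear interpolation of the points*
$$\Big(r^{h-a}(r+1)^a,\ \ h-\frac{h-a}{r}-\frac{a}{r+1}\Big),\qquad r=1,2,\dots,\quad a=0,\dots,h.\tag{1}$$
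*The supremum is attained by a hierarchy with $m$ leaves.*

In particular, $\mu_h(r^h)=h(1-1/r)$. For $h\ge\log_2m$, we have $\mu_h(m)=\mu_\infty(m)\le\frac12\log_2m$, with equality when $m$ is a power of two.

*Proof sketch.* After attaching a price to each leaf, the best tree has equal weights and the same branching throughout each level. An exchange argument makes the branching numbers differ by at most one. The complete proof is in Appendix A. □

### 4.2. Regret Analysis

Consider algorithms that know $n,m,d,L,\lambda,\gamma,T$ and always satisfy $m_t\le k$, $G\le B$ and $N\le\mu n$. Let $R^*$ be their minimax regret. The depth that the budgets afford is
$$h=\min\Big\{h_B,\ \sup\{j:\mu_j(m)\le\mu\}\Big\},\qquad h_B=\begin{cases}B&\text{if }B<m-1,\\ \infty&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 2.** *Fix $m,d,L\ge2$, $\lambda\in(0,1/(2d)]$, $B\in\{0,1,\dots,\infty\}$ and $\mu\in[0,\infty]$, and define $h$ by (2). There is $c_0>0$ such that, for $m\le k\le c_0n$, $\gamma\le c_0$ and $T\ge1$,*
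$$R^*=\tilde\Theta\big(n\Psi_h(T,\gamma)+\sqrt{nT}\big).$$
*The constants depend only on the fixed parameters, and the lower bound has no logarithmic loss.*

Table 1 gives an example.

*Table 1.* Exponents in $\Psi_h$ for $m=16$ and $B\ge15$.

| Moves per user $\mu$ | $[0,\frac{15}{16})$ | $[\frac{15}{16},\frac32)$ | $[\frac32,\frac{16}9)$ | $[\frac{16}9,2)$ | $[2,\infty]$ |
|---|---|---|---|---|---|
| Exponent of $T$ | $1$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ |
| Exponent of $1/\gamma$ | $\infty$ | $2$ | $4/3$ | $8/7$ | $1$ |

Appendix D derives Theorem 2 from the next two theorems. The lower bound needs the budgets only in expectation.

**Theorem 3.** *Let $m,d,L\ge2$, $\lambda\le1/(2d)$ and $0\le h<\infty$. Suppose that an algorithm satisfies one of the following.*

- *(a) $\mathbb EG\le h$ on every instance, where $h\le m-2$. Then put $\eta=1/(11m^2)$.*
- *(b) $\mathbb EN\le(\mu_{h+1}(m)-\delta)n$ on every instance, where $\delta>0$. Then put $\eta=\delta/(12(h+1))$.*

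*Suppose also that $m_t\le\eta^2n$ always, that $\gamma\le\eta/(16m)$, and that $Q=\Psi_h(T,16m\gamma/\eta)$ is at least $(128m^2)^{2^h}$. Then on some instance*
$$R(T)\ge\frac{\eta^2nQ}{4^{L+4}m^2}.$$

*Proof sketch.* We embed a hierarchy in a line at rapidly decreasing scales. Low regret forces the learner to separate the nodes of one level before the payoffs say much about a user's node at the next level. Each coalition then contains the children of its node in nearly their prior proportions. At most one child can stay, so the learner pays the cost of every level. The following lemma makes this precise, and the complete proofs are in Appendix B. □

**Lemma 1.** *Let $m,d,L\ge2$, $\lambda\le1/(2d)$ and $\eta\in(0,1]$. Take a hierarchy of depth $H$ with between $2$ and $m$ leaves, and positive integers $\tau_0,\dots,\tau_H$ with $\tau_\ell\ge64m^2\tau_{\ell-1}$. There is a random instance with separation at least $\eta/(16m\sqrt{\tau_{H-1}})$ and the following property. Suppose that, averaged over this instance, an algorithm satisfies*
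$$\sum_{t\le\tau_\ell}\mathbb Em_t\le\eta^2n\tau_\ell\quad(0\le\ell\le H),\qquad R(\tau_\ell)\le\frac{\eta^2n\tau_\ell}{4^{L+3}m^2\sqrt{\tau_{\ell-1}}}\quad(1\le\ell\le H).\tag{3}$$
*Then there are rounds $t_0<\dots<t_H\le\tau_H$ such that the number $N_\ell$ of moves in $(t_{\ell-1},t_\ell]$ obeys*
$$\mathbb E(nq_\ell-N_\ell)_+\le11\eta n\qquad(1\le\ell\le H).\tag{4}$$

**Theorem 4.** *For $h\in\{1,2,\dots,\infty\}$, Algorithm 1 uses at most $m$ coalitions, $\min\{h,m-1\}$ regroupings and $n\mu_h(m)$ moves. Under Assumptions 1 and 2,*
$$R(T)=\tilde O\big(\bar h\,mdn\,\Psi_h(T,t_*^{-1/2})+d\sqrt{mnT}\big),$$
*where $\bar h=h$ for finite $h$ and $\bar h=1$ otherwise. Only absolute constants and logarithms of $nT$ are hidden.*

Since $\Psi_h\le T^{\alpha_h}$, this includes a bound free of $\gamma$, $\lambda$ and $L$.

*Proof sketch.* The successive partitions form a hierarchy whose cost is $N/n$. After a split, one confidence ellipsoid of radius $\rho$ is valid for a whole coalition. The complete proof is in Appendix C. □

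### 4.3. Discussion

Lemma 1 also covers a growing number of clusters, an unknown horizon, and algorithms that temporarily use many coalitions.

**Corollary 1.** *Fix $d,L\ge2$ and $\lambda\in(0,1/(2d)]$, and drop Assumption 1.*

1. *Let $2\le m\le k\le n/2304$, with $n$ at most polynomial in $T$ and $T$ large. With at most $k$ coalitions, $\Theta(n\min\{\log m,\log\log T\})$ moves are necessary and sufficient for worst-case regret $\tilde O(n\sqrt T)$.*
2. *Let $2\le m\le k\le n$. Suppose that an algorithm runs forever with at most $k$ coalitions and has worst-case regret $o(t)$. On some instance, it makes at least $n\mu_\infty(m)-11\lceil\log_2m\rceil\sqrt{nk}$ moves in expectation.*
3. *Fix $m\ge2$ and budgets $B,\mu$ for which $h<\infty$ in (2). Replace the cap on coalitions by $\sum_{t\le T}\mathbb Em_t\le kT$. If $\min\{T,n/k\}$ exceeds a constant, the worst-case regret is $\Omega\big(n\sqrt T\,\min\{T,n/k\}^{\alpha_h-1/2}\big)$.*

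*Remark 1.* For $m\ge3$ and $T\ge\gamma^{-3}$, the clustering cost $n/\gamma^2$ stated by Cheng et al. is the optimal dependence on $n$ and $\gamma$ for a *single* regrouping. With enough moves, further regroupings lower the exponent through $4/3,8/7,\dots$, until it drops to $1$ at $B=m-1$. Our upper bound in this regime has a constant that grows with $\lambda^{-L}$.

*Remark 2.* One motivation for CLUB-HG is that the splits of CLUB cannot be undone. Algorithm 1 is also irreversible, whereas Theorem 3 permits arbitrary merges. In the setting of Theorem 2, reversibility therefore improves no exponent and no threshold.

## 5. Conclusion and Future Work

We determined, up to logarithms and for fixed $m,d,L,\lambda$, the regret of parallel clustering under budgets on regroupings and moves. Our bounds are not tight in those four parameters. Other open questions are the regret when the move budget is within $o(n)$ of a threshold, and the effect of capping each user's moves rather than their total.

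## A. Proof of Theorem 1

Let $F_h$ interpolate the points (1). Its slope between the indices $a$ and $a+1$ is $r^{-(h-a)}(r+1)^{-(a+1)}$. These slopes are positive and decrease from left to right, so $F_h$ is increasing and concave.

**Attainment.** Choose $r$ and $a<h$ such that $rW\le m\le(r+1)W$, where $W=r^{h-a-1}(r+1)^a$. Build $h-1$ levels with equal splits, $a$ of them with branching $r+1$ and the others with branching $r$. This gives $W$ nodes of weight $1/W$. Split $m-rW$ of them equally into $r+1$ leaves, and the others into $r$ leaves. An equal split of $v$ into $s$ children costs $(1-1/s)\pi(v)$, so the total cost is $F_h(m)$.

**Upper bound.** For $u>0$, define
$$g_h(u)=\max_{r_1,\dots,r_h\in\{1,2,\dots\}}\Big[\sum_j(1-1/r_j)-u\prod_jr_j\Big].$$
Then $g_0(u)=-u$ and $g_h(u)=\max_r[1-1/r+g_{h-1}(ru)]$. We claim that a hierarchy of depth $h$ with $m'$ leaves costs at most $um'+g_h(u)$ for every $u>0$.

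This holds for $h=0$. For $h\ge1$, let the children of the root have weights $p_1\ge p_2\ge\cdots$. Let their subtrees have $m_j$ leaves and costs $C_j$ after normalizing the weights. The total cost is $1-p_1+\sum_jp_jC_j$, which is affine in $p$. A nonincreasing probability vector is a mixture of uniform distributions on initial segments. Hence, for some $r$, the cost is at most
$$1-\frac1r+\frac1r\sum_{j\le r}C_j\le1-\frac1r+\frac1r\sum_{j\le r}\big(rum_j+g_{h-1}(ru)\big)\le um'+g_h(u).$$
This proves the claim by induction.

Next, take a maximizer in $g_h(u)$ with the smallest product $\Pi$, and suppose that two entries satisfy $r_1\ge r_2+2$. Decreasing $r_1$ by one strictly lowers the objective, so $u\Pi<1/(r_1-1)$. Increasing $r_2$ by one does not raise it, so $u\Pi\ge1/(r_2+1)$. These inequalities contradict $r_1\ge r_2+2$.

The entries therefore differ by at most one, and $g_h(u)=\max_{z\ge1}(F_h(z)-uz)$. Let $u$ be the slope of a segment of $F_h$ containing $m$. By concavity, $um+g_h(u)=F_h(m)$, which bounds the cost for every $m'\le m$. □

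## B. Proof of Lemma 1 and Theorem 3

### B.1. Proof of Lemma 1

**The instance.** Put $\Delta_0=1/2$ and $\Delta_\ell=\eta/(16m\sqrt{\tau_{\ell-1}})$ for $1\le\ell\le H$, so that $8m\Delta_\ell\le\Delta_{\ell-1}$. Give the root the position $\phi=0$. Place the children of a node $v$ of depth $\ell-1$ at
$$\phi(v),\quad\phi(v)+4\Delta_\ell,\quad\phi(v)+8\Delta_\ell,\quad\dots$$
Summing a geometric series shows that all descendants of $v$ lie in
$$[\phi(v),\ \phi(v)+8m\Delta_\ell]\subseteq[\phi(v),\ \phi(v)+\Delta_{\ell-1}].\tag{5}$$

Each user independently draws a leaf $z_i$ from $\pi$ and receives the vector $\theta(z_i)=(1/2,\phi(z_i),0,\dots,0)$.

For each node $w$ of depth $\ell\ge1$ that is not the last child of its parent, create the threshold $c=\phi(w)+2\Delta_\ell$ and the item $x_c=(-c,1/2,0,\dots,0)$. There are at most $m-1$ thresholds, all in $[0,1/2]$, and
$$\theta(z)^\top x_c=(\phi(z)-c)/2.$$
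Let $X$ be zero with probability $1/4$, a uniformly chosen $x_c$ with probability $1/4$, and a uniformly chosen standard basis vector otherwise. Assumption 2 then holds. For each $c$, the item set equals $\{0,x_c\}$ with probability at least $p=4^{-L}/m$.

Suppose that two leaves have different ancestors at depth $\ell$. Apply (5) below the node where their paths diverge. It shows that they lie on opposite sides of some threshold, each at distance at least $\Delta_\ell$. In particular, the separation is at least $\Delta_H$.

**Owners.** For a coalition $j$ in round $t$, with item set $D$ and chosen item $x$, define for every leaf $z$
$$r_{j,t}(z)=\mathbb E\Big[\max_{x'\in D}\theta(z)^\top x'-\theta(z)^\top x\ \Big|\ \mathcal F_{t-1}\Big].$$
Item sets are independent of the past and of the leaves. Thus $r_{j,t}(z_i)$ is the expected regret of a member $i$, given $\mathcal F_{t-1}$ and all the leaves.

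Let $z$ and $z'$ have different ancestors at depth $\ell$, and let $c$ be a threshold as above. On the set $\{0,x_c\}$, either choice costs one of them at least $\Delta_\ell/2$. Hence $r_{j,t}(z)+r_{j,t}(z')\ge p\Delta_\ell/2$.

It follows that at most one node of depth $\ell$ has a leaf $z$ with $r_{j,t}(z)<p\Delta_\ell/4$. Call that node the level-$\ell$ *owner* of the coalition, and take a fixed node of depth $\ell$ if there is none. The level-$0$ owner is the root. Owners are $\mathcal F_{t-1}$-measurable.

A user is *misplaced* at level $\ell$ if her ancestor at depth $\ell$ is not the owner of her coalition. Let $U_{\ell,t}$ count these users, so that $U_{0,t}=0$. For $\ell\ge1$, condition (3) gives
$$\sum_{t\le\tau_\ell}\mathbb EU_{\ell,t}\le\frac{4R(\tau_\ell)}{p\Delta_\ell}\le\eta n\tau_\ell.$$

**Checkpoints.** For each $\ell\ge0$, the quantities $\mathbb Em_t/(\eta^2n)+\mathbb EU_{\ell,t}/(\eta n)$ sum to at most $2\tau_\ell$ over $t\le\tau_\ell$. So there is a deterministic round $t_\ell\in(\tau_\ell/2,\tau_\ell]$ such that, writing $U_\ell=U_{\ell,t_\ell}$,
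$$\mathbb Em_{t_\ell}\le4\eta^2n,\qquad\mathbb EU_\ell\le4\eta n.\tag{6}$$
These rounds increase with $\ell$.

**Information about the next level.** Fix $\ell\ge1$, and let $v_i$ be the ancestor of user $i$ at depth $\ell-1$. Let $\mathcal H$ be generated by $v_1,\dots,v_n$ and $\mathcal F_{t_{\ell-1}-1}$. As a function of the leaves, the likelihood of the history is proportional to
$$\prod_i\prod_{t<t_{\ell-1}}\exp\big(-(y_{i,t}-\theta(z_i)^\top x_{i,t})^2/2\big).$$
The leaves are therefore independent given $\mathcal H$.

Let $\varepsilon_i$ be the total variation distance between two laws of the depth-$\ell$ ancestor of user $i$: the law given $\mathcal H$ and the law given only $v_i$. Replace $z_i$ by another leaf below $v_i$, keeping the other leaves fixed. By (5) and the chain rule, the divergence between the two laws of the history is at most
$$\tfrac12\tau_{\ell-1}(8m\Delta_\ell)^2=\eta^2/8.$$
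By convexity of the divergence, the same bound holds for the mutual information between $z_i$ and the history, given $v_1,\dots,v_n$. The inequalities of Pinsker and Jensen yield
$$\mathbb E\varepsilon_i\le\eta/4.\tag{7}$$

**Counting moves.** In round $t_{\ell-1}$, let $o_j$ be the level-$(\ell-1)$ owner of coalition $j$. Let $S_j$ be the set of its members with $v_i=o_j$. Both are $\mathcal H$-measurable. For a child $w$ of $o_j$, let $Y_{j,w}$ count the users of $S_j$ whose ancestor is $w$.

A user of $S_j$ who neither moves by round $t_\ell$ nor is misplaced at level $\ell$ in that round must descend from the new owner of coalition $j$. Therefore
$$N_\ell+U_\ell\ge\sum_j\Big(|S_j|-\max_wY_{j,w}\Big).\tag{8}$$

Define
$$f(v)=1-\max_{w\text{ child of }v}\frac{\pi(w)}{\pi(v)},\qquad Z_j=\Big(\sum_w\big(Y_{j,w}-\mathbb E[Y_{j,w}\mid\mathcal H]\big)^2\Big)^{1/2}.$$
Then
$$\max_wY_{j,w}\le|S_j|(1-f(o_j))+\sum_{i\in S_j}\varepsilon_i+Z_j.$$
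Also, $\sum_j|S_j|f(o_j)\ge\sum_if(v_i)-U_{\ell-1}$, since $0\le f\le1$. Substituting into (8) gives
$$N_\ell\ge\sum_if(v_i)-U_{\ell-1}-U_\ell-\sum_i\varepsilon_i-\sum_jZ_j.\tag{9}$$

Conditional independence gives $\mathbb E[Z_j^2\mid\mathcal H]\le|S_j|$. By Cauchy–Schwarz and (6),
$$\mathbb E\sum_jZ_j\le\mathbb E\sqrt{n\,m_{t_{\ell-1}}}\le2\eta n.$$
The variables $f(v_i)\in[0,1]$ are independent with mean $q_\ell$. Moreover, $\eta^2n\ge1$ by (3), because $m_t\ge1$. Hence
$$\mathbb E\Big|\sum_if(v_i)-nq_\ell\Big|\le\sqrt n/2\le\eta n/2.$$
Combining these bounds with (6), (7) and (9), we obtain
$$\mathbb E(nq_\ell-N_\ell)_+\le\big(\tfrac12+4+4+\tfrac14+2\big)\eta n\le11\eta n.\qquad□$$

### B.2. Proof of Theorem 3

Let $H=h+1$ and $\tau_0=1$, and put $\tau_\ell=\lfloor\tau_0Q^{2-2^{1-\ell}}\rfloor$. For $1\le\ell\le H$,
$$\frac{\tau_\ell}{\tau_{\ell-1}}\ge\frac{Q^{2^{-h}}}2\ge64m^2,\qquad\frac{\tau_\ell}{\sqrt{\tau_{\ell-1}}}\ge\frac{Q\sqrt{\tau_0}}2.\tag{10}$$
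The assumptions on $Q$ and $\gamma$ give $\tau_H\le T$ and $\sqrt{\tau_{H-1}}\le Q^{1-2^{-h}}\le\eta/(16m\gamma)$. Thus the instances of Lemma 1 satisfy Assumption 1.

Suppose that the regret is below the claimed bound on every instance. Regret is nondecreasing in time, so (10) implies (3). Hence (4) holds for any hierarchy of depth $H$ with between $2$ and $m$ leaves.

In case (a), take $H+1\le m$ leaves of equal weight, and let each level separate one leaf from the remaining ones. Then $q_\ell=1/(H+1)$. By (4) and Markov's inequality, $\Pr(N_\ell=0)\le11\eta(H+1)$. The windows are disjoint, so
$$\mathbb EG\ge H-11\eta H(H+1)>h.$$

In case (b), take an optimal hierarchy from Theorem 1. Summing (4) gives
$$\mathbb EN\ge n\big(\mu_H(m)-11H\eta\big)>n\big(\mu_H(m)-\delta\big).$$
Each conclusion contradicts the corresponding budget. □

## C. Proof of Theorem 4

We use two published results.

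**Lemma 2** (Abbasi-Yadkori et al., 2011). *Consider a linear bandit with $\|\theta\|,\|x_t\|\le1$ and conditionally $\sigma$-sub-Gaussian noise. Let $M_t=\nu I+\sum_{s\le t}x_sx_s^\top$, and let $\omega_t$ be the ridge estimate. With probability at least $1-\delta$, for all $t\le T$,*
$$\|\omega_t-\theta\|_{M_t}\le\sqrt\nu+\sigma\sqrt{d\log(1+T/\nu)+2\log(1/\delta)}.$$
*Moreover, $\sum_{t\le T}\min\{1,\|x_t\|_{M_{t-1}^{-1}}^2\}\le2d\log(1+T/\nu)$ always holds.*

**Lemma 3** (Tropp, 2011). *If adapted vectors in $\mathbb R^d$ satisfy $\|x_s\|\le1$ and $\mathbb E[x_sx_s^\top\mid\mathcal F_{s-1}]\succeq\kappa I$, then $\sum_{s\le t}x_sx_s^\top\succeq(\kappa t/2)I$ with probability at least $1-de^{-\kappa t/8}$.*

**Budgets.** There are never more than $m$ coalitions, and every regrouping increases their number. Hence $G\le\min\{h,m-1\}$. The partitions after successive calls of SPLIT, weighted by relative size, form a hierarchy of depth at most $h$ with at most $m$ leaves. Its cost is exactly $N/n$, so $N\le n\mu_h(m)$.

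**Good event.** By Lemma 2, with probability at least $1-1/(nT)$ we have $\|\omega_{i,t}-\theta_i\|_{M_{i,t}}\le\beta$ for all $i$ and $t\le T$.

For a unit vector $v$, any item $x$ selected from $X_1,\dots,X_L$ satisfies $(v^\top x)^2\ge\prod_l(v^\top X_l)^2$. Lemma 3 therefore applies to every user with $\kappa=\lambda^L$. If $t_*\le T$, it gives $M_{i,t_*}\succeq32\beta^2\gamma^{-2}I$ for all $i$, except with probability $nde^{-8\beta^2}\le1/(nT)$.

These failures contribute $O(1)$ regret. The pathwise regret bounds below hold outside them.

**Splits.** Users of one cluster are always linked, so no cluster is cut and no call of SPLIT is ignored. The true vectors of two linked users are within $4\beta$ in the norm $\|\cdot\|_M$. Any two clusters in a component are joined by a path of at most $m-1$ links between clusters. Immediately after SPLIT, the leader's estimate $\omega$ therefore satisfies
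$$\|\omega-\theta_i\|_M\le\beta+4(m-1)\beta\le\rho\quad\text{for every member }i.\tag{11}$$
This also holds initially. After round $t_*$, distinct vectors are more than $4\beta$ apart in this norm, so the frozen coalitions are the true clusters.

Put $\Lambda=2d\log(1+T)$, and note that $\rho\sqrt\Lambda=\tilde O(md)$. We first bound the regret of a fixed user before the coalitions are frozen, omitting her index.

**The case $h=\infty$.** By (11) and optimism, her regret in round $t$ is at most $2\rho\|x_t\|_{M_{t-1}^{-1}}$. Lemma 2 and Cauchy–Schwarz bound the total by $2\rho\sqrt{\Lambda\min\{T,t_*\}}=2\rho\sqrt\Lambda\,P$.

**The case $h<\infty$.** The definition of $P$ gives $s_h\ge T$ or $s_{h-1}\ge t_*$, so the algorithm specifies an action in every round. Epoch $0$ costs at most $4P$.

By (11), her optimal item survives every filter. For $b\ge1$, any item of $A_b(D)$ then has regret at most $4\rho\max_{x\in A_{b-1}(D)}w_b(x)$. Let
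$$W_b=\mathbb E_D\max_{x\in A_{b-1}(D)}w_b(x)^2,$$
where only a fresh item set $D$ is averaged.

The map $A_{b-1}$ is fixed throughout epoch $b-1$, and $M^{(b)}\succeq M_{t-1}$ in each round $t$ of that epoch. The selection rule thus gives, on every sample path,
$$W_b\le\mathbb E_D\max_{x\in A_{b-1}(D)}\|x\|^2_{M_{t-1}^{-1}}=\mathbb E\big[\|x_t\|_{M_{t-1}^{-1}}^2\mid\mathcal F_{t-1}\big].$$
Summing over the epoch and applying Lemma 2 yields $\mathbb EW_b\le\Lambda/s_{b-1}$. Her expected regret in epoch $b$ is therefore at most
$$4\rho s_b\sqrt{\Lambda/s_{b-1}}\le8\rho\sqrt\Lambda\,P.$$

**Frozen coalitions.** The average payoff of a cluster of size $n_j$ has noise variance $1/n_j$. Apply Lemma 2 with $\nu=\sigma^2=1/n_j$ and $\delta=1/(n^2T)$. LinUCB uses the resulting radius $\beta_j=\tilde O(\sqrt{d/n_j})$.

If the played item has width $w=\|x\|_{M^{-1}}$, each member's regret is at most
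$$\min\{2,2\beta_jw\}\le2\min\{1,w^2\}+2\beta_j\min\{1,w\}.$$
By Lemma 2, this sums to $\tilde O(d+d\sqrt{T/n_j})$. Over all users it gives $\tilde O(nd+d\sqrt{mnT})$. Adding the earlier contributions and using $P\ge1$ completes the proof. □

## D. Proof of Theorem 2 and Corollary 1

### D.1. Proof of Theorem 2

**Upper bound.** For $h=0$, keep one coalition and use $R(T)\le2nT$. For $h\ge1$, Algorithm 1 respects the budgets by (2) and Theorem 4. The exponent of $1/\gamma$ in $\Psi_h$ is at most two, so
$$\Psi_h(T,t_*^{-1/2})\le\gamma^2t_*\Psi_h(T,\gamma)=\tilde O(\Psi_h(T,\gamma)).$$

**Lower bounds without budgets.** We use the standard two-point argument. Let $X$ be zero with probability $1/2$ and a uniformly chosen basis vector otherwise. Let $\theta_i=\pm\epsilon e_1$. With constant probability, a user's item set is $\{0,e_1\}$. The choice is then a guess of her sign and costs $\epsilon$ if wrong. If the sign is uniform and the two laws of the history have divergence at most $1/2$, the guess is wrong with probability at least $1/4$.

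First take independent signs and $2\epsilon=1/\Psi_\infty(T,\gamma)\ge\gamma$. The divergence after $t$ rounds is at most $2\epsilon^2t$. The first $\lfloor\Psi_\infty^2\rfloor\le T$ rounds therefore cost $\Omega(n\Psi_\infty)$.

Next take one common sign and $2\epsilon=(nT)^{-1/2}$. The divergence is at most $2\epsilon^2nT=1/2$, and the regret is $\Omega(\sqrt{nT})$. Together, these bounds settle the case $h=\infty$.

**Finite $h$.** By (2), either $h=B\le m-2$ or $\mu<\mu_{h+1}(m)$. So case (a) or (b) of Theorem 3 applies with a constant $\eta$. Take $c_0=\min\{\eta^2,\eta/(16m)\}$, and note that
$$Q\ge\Big(\frac{\eta}{16m}\Big)^2\Psi_h(T,\gamma).$$
If $Q\ge(128m^2)^{2^h}$, Theorem 3 gives regret $\Omega(n\Psi_h)$. Otherwise $\Psi_h=O(1)$, and the bound $\Omega(n\Psi_\infty)$ suffices because $\Psi_\infty\ge1$. □

### D.2. Proof of Corollary 1

**Part 1, necessity.** Let
$$H=\min\big\{\lfloor\log_2m\rfloor,\ \lfloor\tfrac12\log_2\log T\rfloor\big\},$$
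and suppose that $\mathbb EN\le nH/4$ on every instance. Apply Theorem 3(b) with $2^H$ clusters, $h=H-1$, $\delta=H/4$ and a sufficiently small $\gamma$. Then $\eta=1/48$, so $k\le\eta^2n$. Since $\alpha_{H-1}\ge\frac12+2^{-H-1}$ and $2^H\le\sqrt{\log T}$,
$$Q\ge\sqrt T\,e^{\sqrt{\log T}/2}.$$
For large $T$, this exceeds $(128\cdot4^H)^{2^{H-1}}$. The regret is then $\Omega(nQ/\log T)$, which is not $\tilde O(n\sqrt T)$.

**Part 1, sufficiency.** If $m\le\log T$, use Algorithm 1 with $h=\infty$ and $t_*=\infty$. Appendix C uses Assumption 1 only for frozen coalitions, so the regret is $\tilde O(n\sqrt T)$ with at most $\frac n2\log_2m$ moves.

Otherwise, use the epoch lengths $s_b$ with $h=\lceil\log_2\log_2T\rceil$ and $P=T^{\alpha_h}\le2\sqrt T$. Keep one coalition in epoch $0$. Since $s_0\ge\sqrt T$, Lemmas 2 and 3 show the following, outside an event of probability $O(1/(nT))$. At the start of each epoch $b\ge1$, every estimate has Euclidean error at most
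$$\epsilon_b=\beta\sqrt{2/(\lambda^Ls_{b-1})}.$$

At that time, choose a maximal set of leaders whose estimates are pairwise more than $2\epsilon_b$ apart. It contains at most one user per cluster, and we skip the regrouping if it has more than $m$ members. Attach each user to a leader whose estimate is within $2\epsilon_b$ of hers, and play greedily for that leader's estimate throughout the epoch.

Each user loses at most $6\epsilon_bs_b=\tilde O(\sqrt T)$ in epoch $b$, and at most $4P$ in epoch $0$. There are at most $hn$ moves.

**Part 2.** Apply Lemma 1 with $\eta=\sqrt{k/n}$, $H=\lceil\log_2m\rceil$ and an optimal hierarchy. The worst-case regret is $o(t)$, so each $\tau_\ell$ can be chosen large enough, given $\tau_{\ell-1}$, for (3) to hold. Summing (4) gives the claim.

**Part 3.** Take $\eta$ as in Appendix D.1. Repeat Appendix B.2 with
$$\tau_0=\lceil kT/(\eta^2n)\rceil,\qquad Q=(T/\tau_0)^{\alpha_h}.$$
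We have $T/\tau_0\ge\frac12\min\{T,\eta^2n/k\}$, so (10) holds once $\min\{T,n/k\}$ exceeds a constant. Also $\tau_H\le T$, and the first condition in (3) holds because $kT\le\eta^2n\tau_0$. The same contradiction shows that the worst-case regret is
$$\Omega\big(nQ\sqrt{\tau_0}\big)=\Omega\big(n\sqrt T\,(T/\tau_0)^{\alpha_h-1/2}\big).\qquad□$$
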